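# Offline Shortest-Path Queries under Uncertainty: $\Sigma_2$-Completeness and the Cost–Error Tradeoff with an NP Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each edge of a DAG has an unknown length in a given interval with integer endpoints, and the exact length can be bought. We look for a cheapest set of edges, all chosen in advance, whose lengths are sure to determine the $s$-$t$ distance up to an additive error $\kappa$. Feder, Motwani, O'Callaghan, Olston and Panigrahy placed this problem in $\Sigma_2$ and asked whether it is complete for that class. We prove that it is $\Sigma_2$-complete for every fixed integer $\kappa\ge2$ and $\Theta_2$-complete for $\kappa=1$, even with unit costs.

We also determine how much an NP oracle helps. On graphs with $m$ edges, a polynomial-time algorithm with such an oracle guarantees error $k\kappa$ at no more than $m^{1/k}$ times the optimal cost for error $\kappa$. For all fixed integers $\kappa\ge2$ and $k\ge1$ and all $\delta>0$, the factor $m^{1/k-\delta}$ is $\Sigma_2$-hard, even if error $(k+1)\kappa-1$ is allowed. This lower bound holds with unit costs when $\kappa\ge3$, and with costs in $\{0,1\}$ when $\kappa=2$.

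*Key words:* Shortest path, interval uncertainty, polynomial hierarchy, hardness of approximation.

## 1 Introduction

Let $G$ be a DAG with source $s$, sink $t$ and a set $E$ of $m$ edges. For each edge $e$ we are given an interval $[l_e,h_e]$ containing its length, and a price $w_e$ for learning that length. Throughout, $l_e$, $h_e$ and $w_e$ are nonnegative integers, and all $s$-$t$ paths of $G$ are allowed.

We study the following problem: *Given an integer $\kappa\ge0$, choose a cheapest set of edges such that, whatever their lengths turn out to be, the $s$-$t$ distance is then confined to a known interval of width at most $\kappa$.* The problem is offline, in that every query is chosen before any answer is seen. We write $\mathrm{OPT}_\kappa$ for the minimum cost. The decision version asks whether $\mathrm{OPT}_\kappa$ is at most a given budget.

Feder et al. [6] showed that the decision version lies in $\Sigma_2$, and that it lies outside both NP and co-NP unless these classes coincide. They left $\Sigma_2$-completeness open. We answer their question and locate the problem exactly for every fixed $\kappa$. We then find the best exponent of the cost ratio achievable with an NP oracle, for every constant-factor relaxation of the error.

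### 1.1 Motivation and Related Work

The model comes from the work of Olston and Widom [10] on caches that hold intervals in place of exact values. The closest work to ours is [6]. There the case $\kappa=0$ is shown to be co-NP-complete and hard to approximate, even when both cost and error may be polynomially larger. That hardness disappears in the presence of an NP oracle, which solves the zero-error case exactly. Since practical methods for such problems call a SAT or integer programming solver, it is natural to ask what polynomially many calls can achieve when $\kappa>0$. We know of no earlier $\Sigma_2$-hardness result for the problem.

Offline queries have been studied for other objectives. Merino and Soto [9] treat minimum-weight bases of matroids. Chen, German, Omer and Poss [2] prove NP-completeness for information discovery under budgeted uncertainty. Qin [11] considers quantiles of nearest-neighbor distances, and likewise obtains a $\Sigma_2$ upper bound whose tightness is left open.

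Our proofs use several earlier ideas. Penalizing two inconsistent choices of a path by a bypass edge between them is a device of [6], and also of Roch, Marcotte and Savard [12]. Our recursive construction was suggested by the instances with which [12] shows a logarithmic relaxation gap for network pricing. The use of dispersers to obtain $\Sigma_2$-hard gaps is due to Umans [16], and was developed further in [15,4]. Our algorithm uses the local-ratio method of Bar-Yehuda and Even [1].

### 1.2 Summary of Main Results

The class $\Theta_2$ consists of the problems decidable in polynomial time with logarithmically many NP queries. The complexity of the decision version is as follows.

| Error | Complexity | Reference |
|---|---|---|
| $\kappa=0$ | co-NP-complete | [6] |
| $\kappa=1$ | $\Theta_2$-complete, even with unit costs | Theorem 1 |
| any fixed $\kappa\ge2$ | $\Sigma_2$-complete, even with unit costs | Corollary 1 |

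Section 2 treats $\kappa=1$. In that case the failure of a query set is always caused by at most two unqueried edges.

Section 3 gives an algorithm with an NP oracle that guarantees error $k\kappa$ at cost at most $m^{1/k}\,\mathrm{OPT}_\kappa$, for arbitrary costs.

Section 4 contains the main result, Theorem 3. For fixed integers $\kappa\ge2$ and $k\ge1$ and fixed $0<\delta<1/k$, it is $\Sigma_2$-hard to distinguish

$$\mathrm{OPT}_\kappa\le W\qquad\text{from}\qquad \mathrm{OPT}_{(k+1)\kappa-1}>W\,m^{1/k-\delta}.$$

Unit costs suffice if $\kappa\ge3$, and costs in $\{0,1\}$ suffice if $\kappa=2$. Hence, if error $\lambda\ge\kappa$ is accepted, the best exponent of the cost ratio with an NP oracle is exactly $1/\lfloor\lambda/\kappa\rfloor$, unless the polynomial hierarchy collapses.

We now fix notation. A path is an $s$-$t$ path unless stated otherwise, and an edge "of length $a$" has interval $[a,a]$.

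**Definition 1** *A* realization *is a vector $x$ with $l\le x\le h$. We write $x(p)$ for the length of a path $p$ under $x$, and $d(x)$ for the minimum of $x(p)$ over all paths.*

**Definition 2** *For $U\subseteq E$, let $\mathrm{err}(U)$ be the maximum of $d(y)-d(x)$ over realizations $x,y$ that agree outside $U$. A set $Q$ of edges* guarantees error $\kappa$ *if $\mathrm{err}(E\setminus Q)\le\kappa$.*

The first part of the next proposition restates Propositions 6 and 7 of [6].

**Proposition 1** *The maximum defining $\mathrm{err}(U)$ is attained by integer realizations $x\le y$, so the predicate $\mathrm{err}(U)>a$ is in NP. Moreover, $\mathrm{err}$ is monotone and $\mathrm{err}(U\cup U')\le\mathrm{err}(U)+\mathrm{err}(U')$.*

**Proof:** Let $x',y'$ agree outside $U$, and let $p$ be shortest under $x'$. Let $x$ equal $l$ on $p$ and $h$ elsewhere. Let $y$ equal $l$ on $p\setminus U$ and $h$ elsewhere, and let $q$ be shortest under $y$. Comparing terms separately on $q\setminus p$, $p\setminus q$ and $p\cap q$ gives

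$$d(y')-d(x')\le y'(q)-x'(p)\le y(q)-x(p)\le d(y)-d(x).$$

Monotonicity is clear. For the last inequality of the statement, pass from one realization to the other by changing first the coordinates in $U$ and then the remaining ones. $\square$

**Proposition 2** *For every $\kappa$, the decision version with costs in $\{0,1\}$ reduces to the decision version with unit costs.*

**Proof:** Replace each edge of cost 1 by $m+1$ parallel copies, and then give all edges cost 1. Call the new optimum $\mathrm{OPT}'_\kappa$. Querying all copies of the edges of an optimal solution, together with all formerly free edges, shows that $\mathrm{OPT}'_\kappa\le(m+1)\mathrm{OPT}_\kappa+m$.

Conversely, let $Q'$ guarantee error $\kappa$ in the new graph. Let $Q$ consist of the free edges and the edges all of whose copies lie in $Q'$. Two realizations agreeing on $Q$ lift to realizations agreeing on $Q'$ with the same distances: put the length of $e$ on one copy, unqueried if possible, and put $h_e$ on the others. So $Q$ guarantees error $\kappa$, and $\mathrm{OPT}'_\kappa\ge(m+1)\mathrm{OPT}_\kappa$. Thus $\mathrm{OPT}_\kappa\le W$ if and only if $\mathrm{OPT}'_\kappa\le(m+1)W+m$. $\square$

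All our reductions start from graphs of the following shape.

**Definition 3** *A* station *is a collection of disjoint two-terminal DAGs, called its* branches. *The* chain *formed by $j$ stations has additional vertices $s=v_0,v_1,\dots,v_j=t$. Each branch of the $i$th station is attached by edges of length 0 from $v_{i-1}$ to its source and from its sink to $v_i$.*

## 2 The Unit-Error Case

Call a set $U$ of one or two edges *bad* if $\mathrm{err}(U)\ge2$.

**Proposition 3** *A set $Q$ guarantees error 1 if and only if it meets every bad set.*

**Proof:** Necessity follows from monotonicity. Suppose that $Q$ does not guarantee error 1. Among the integer realizations $x\le y$ that agree on $Q$ and satisfy $d(y)\ge d(x)+2$, choose a pair minimizing $\sum_e(y_e-x_e)$. Let $U=\{e:x_e<y_e\}$ and $F=d(x)$. It suffices to show that $|U|\le2$, so assume $|U|\ge3$.

By minimality, every integer vector $z$ with $x\le z\le y$, other than $x$ and $y$, satisfies $d(y)-1\le d(z)\le F+1$. Hence $d(z)=F+1$. In particular, raising any one edge of $U$ by 1 increases $d(x)$. So every path of $x$-length $F$ contains all of $U$. Let $p$ be such a path, and let $e_1,e_2,e_3\in U$ occur on it in this order.

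Obtain $z$ from $y$ by lowering $e_2$ by 1, and take a path $q$ with $z(q)=F+1$. Since $y(q)\ge F+2$, we have $e_2\in q$. If $x(q)=F$, then $q$ contains $e_1$ and $e_3$, giving $z(q)\ge F+2$. Therefore $x(q)=z(q)=F+1$, and $q$ contains neither $e_1$ nor $e_3$.

Exchange the parts of $p$ and $q$ that follow $e_2$. One of the resulting paths misses $e_1$ and the other misses $e_3$, so each has $x$-length at least $F+1$. But their $x$-lengths sum to $2F+1$, a contradiction. $\square$

**Proposition 4** *For $\kappa=1$ the decision version is in $\Theta_2$.*

**Proof:** There are at most $m^2$ bad sets, and the statement that there are at least $b$ of them is in NP. Binary search finds their number with $O(\log m)$ queries. One more query asks for that many distinct bad sets, each with a certificate, and a set within the budget that meets them all. Proposition 3 shows that the answer is correct. $\square$

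**Theorem 1** *For $\kappa=1$ the decision version is $\Theta_2$-complete, even with unit costs.*

**Proof:** Let $\tau$ denote the vertex cover number. Deciding whether two given graphs satisfy $\tau(H_1)\le\tau(H_2)$ is $\Theta_2$-complete [13] (see also [17]).

Let $H_2$ have $n$ vertices. Define $H$ by adding to $H_1$ another $n$ pairs of vertices, where the $i$th pair is an edge if and only if $H_2$ has an independent set of size $i$. Then $\tau(H)=\tau(H_1)+n-\tau(H_2)$, and the question is whether $\tau(H)\le n$.

Adjacency in $H$ is an NP predicate. By the Cook–Levin construction [3] we can therefore build in polynomial time a 3-CNF formula $\Phi$, with a distinguished variable $z_v$ for each vertex $v$ of $H$, that has the following property: the sets $\{v:z_v\text{ is true}\}$ arising from satisfying assignments are exactly the edges of $H$.

In this proof a *switch* is an edge with interval $[0,2]$. Form a chain from the following stations, in order.

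1. For each variable, a station of two switches, one for each truth value.
2. For each vertex $v$ of $H$, a station with two branches. One is a switch. The other is an edge $e_v$ with interval $[0,1]$ followed by a switch $g_v$.
3. For each clause, a station with one switch for each literal.

Add *conflict edges* of length 0 from the head of each variable switch to the tail of every literal switch that it falsifies, and from the head of the switch "$z_v$ is false" to the tail of $g_v$. Add an *exit edge* of length 1 from the head of each $g_v$ to $t$, and an edge $(s,t)$ of length 2. The edges $e_v$ cost 1 and all others cost 0. We show that $\mathrm{OPT}_1=\tau(H)$. The theorem then follows from Propositions 2 and 4.

Suppose that $\{u,v\}$ is an edge of $H$ and that neither $e_u$ nor $e_v$ is queried. Take a satisfying assignment giving this edge. Let $p$ follow the chain through the switches of that assignment, through $e_u$ and $e_v$ but no other $e_w$, and through a true literal of every clause. Let $x$ equal $l$ on $p$ and $h$ elsewhere, and obtain $y$ by raising $e_u$ and $e_v$ to 1. Then $d(x)=0$.

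A path of $y$-length less than 2 avoids $(s,t)$ and all switches off $p$. It also avoids the conflict edges, since each joins two switches that are not both on $p$. So it follows $p$ through the first of $e_u,e_v$, and then uses either an exit edge or the second of them. Its length is then at least 2 after all. Hence $d(y)\ge2$, and every solution contains the edges $e_v$ of a vertex cover.

Conversely, query all free edges and the edges $e_v$ of a vertex cover. Let $x,y$ agree on the queried edges, and let $p$ be shortest under $x$. If $p$ uses $(s,t)$ or an exit edge, then $d(y)\le2\le x(p)+1$. Otherwise there are three cases.

- The path $p$ contains a variable switch and a literal switch that it falsifies. Replace the part of $p$ between them by their conflict edge. The new path has only queried edges, so $d(y)\le x(p)$.
- The path $p$ contains both the switch "$z_v$ is false" and $g_v$. Follow $p$ through the former, then take the conflict edge, $g_v$ and the exit edge. This shows $d(y)\le x(p)+1$.
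- Neither case applies. Then $p$ uses no conflict edge, so it visits every station. Its variable switches form a satisfying assignment, and it uses $e_v$ only if $z_v$ is true. Thus it has at most one unqueried edge, and $y(p)\le x(p)+1$. $\square$

## 3 The Relaxed-Error Case

We next allow the algorithm a larger error than the solution it is compared with.

**Theorem 2** *Given an instance with arbitrary costs and integers $\kappa\ge0$ and $k\ge1$, one can find a set that guarantees error $k\kappa$ and costs at most $m^{1/k}\,\mathrm{OPT}_\kappa$. The algorithm uses an NP oracle and runs in time polynomial in $k$ and the input size.*

**Proof:** Maintain residual costs, initially $w$, and let $V$ be the set of edges of positive residual cost. If $\mathrm{err}(V)\le k\kappa$, output $E\setminus V$. Otherwise compute

$$\mu_j=\min\{|U|:U\subseteq V,\ \mathrm{err}(U)>j\kappa\}\qquad(0\le j\le k).$$

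Since $1\le\mu_0\le\dots\le\mu_k\le m$, some $j\ge1$ has $\mu_j\le m^{1/k}\mu_{j-1}$. Find a set $U$ attaining $\mu_j$. Subtract the least residual cost $\eta$ in $U$ from the residual cost of every edge of $U$, and repeat.

By Proposition 1 and self-reduction, a round takes polynomial time with an NP oracle. Each round shrinks $V$, so there are at most $m$ rounds.

Let $Q^*$ be optimal for error $\kappa$. In each round,

$$\mathrm{err}(U\cap Q^*)\ge\mathrm{err}(U)-\mathrm{err}(U\setminus Q^*)>(j-1)\kappa.$$

Hence $|U\cap Q^*|\ge\mu_{j-1}\ge m^{-1/k}|U|$. Summing over the rounds, the cost of the output is at most

$$\sum\eta|U|\le m^{1/k}\sum\eta|U\cap Q^*|\le m^{1/k}\,\mathrm{OPT}_\kappa.\qquad\square$$

For example, when $m\ge2$, twice the optimal cost suffices for error $\kappa\lceil\log_2m\rceil$.

## 4 The General Case

We now show that Theorem 2 is tight for every $\kappa\ge2$. We first establish a gap for unsatisfiable subformulas, in the manner of Umans [16], and then transfer it to shortest paths. A 3-CNF formula is a list of clauses with one to three literals each.

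We use the extractors of Guruswami, Umans and Vadhan [7, Theorem 1.5] in the following form. For $2b\le n$ there is a map $\{0,1\}^n\times\{0,1\}^{O(\log n)}\to\{0,1\}^b$, computable in time polynomial in $n$, with this property: if the first argument has min-entropy at least $2b$ and the second is independent and uniform, then the output is within statistical distance $1/2$ of uniform. The implied constants are absolute.

Put $B=2^b$ and call the $B$ possible outputs *digits*. Let $\Gamma(u)$ be the set of outputs with first argument $u$, where a string shorter than $n$ is padded with zeros. Then $1\le|\Gamma(u)|\le n^{\gamma_0}$ for an absolute constant $\gamma_0\ge1$. Also, for any $B^2$ distinct strings of equal length, the sets $\Gamma(u)$ together contain at least $B/2$ digits. This has the following consequence.

$(\ast)$ *Given a set $S$ of strings of equal length, one can assign to each $u\in S$ a digit in $\Gamma(u)$ so that no digit is used more than $B^2+2|S|/B$ times.*

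Indeed, give each digit capacity $\max(B^2,\lceil2|S|/B\rceil)$. A nonempty subset of $S$ with at most $B^2$ elements has at least one neighboring digit, and a larger subset has at least $B/2$. So Hall's condition holds.

**Proposition 5** *For every fixed $0<\varepsilon<1/2$, it is $\Sigma_2$-hard to distinguish the following cases for a 3-CNF formula with $N$ clauses, where $N$ may be assumed larger than any given constant.*

*(Y) Some set of at most $N^{\varepsilon}$ clauses is unsatisfiable.*

*(N) Every set of at most $N^{1-\varepsilon}$ clauses is satisfiable.*

**Proof:** Given a circuit $\psi(u,v)$ with $u,v\in\{0,1\}^n$, it is $\Sigma_2$-complete to decide whether some $u$ has $\psi(u,v)=0$ for all $v$ [14]. By adding unused inputs we may assume that $n$ is large and that $\psi$ has at most $n$ gates. Let $B$ be the least power of two with $B\ge n^{2\gamma_0/\varepsilon}$. Let $c\ge2$ be a constant to be fixed later, and put $\Lambda=4^cB^2$. For large $n$ we have $2\log_2B\le n$ and $4^c\le B$.

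*The formula.* A *cell* is a pair $(i,a_1\cdots a_c)$ consisting of a layer $0\le i\le n$ and an address of $c$ digits. For $i<n$, its *$a$-successor* is $(i+1,a_2\cdots a_ca)$. Each cell outside layer 0 has $B$ predecessors. For $j\le c$, any two cells are joined by at most one walk of $j$ successor steps. Fix one cell of layer 0 as the *root*.

Each cell has Boolean variables encoding a list of at most $\Lambda$ *records*. In layer $i<n$, a record is a triple $(u,a^0,a^1)$ with $u\in\{0,1\}^i$ and digits $a^0,a^1$. In layer $n$, it is a pair $(u,v)$ of $n$-bit strings. In both cases we call it a record *for $u$*. The *constraint* of a cell $X$ requires the following.

1. If $X$ is the root, it holds a record for the empty string.
2. For every record $(u,a^0,a^1)$ of $X$ and each bit $\sigma$, we have $a^\sigma\in\Gamma(u\sigma)$, and the $a^\sigma$-successor of $X$ holds a record for $u\sigma$.
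3. Every record $(u,v)$ of $X$ satisfies $\psi(u,v)=1$.

This constraint involves only $X$ and its successors, hence $O(B\Lambda n)=O(B^5)$ bits, and it can be checked in time polynomial in $B$. Using private auxiliary variables, express it as a nonempty 3-CNF formula $\Phi_X$, so that a setting of the lists extends to a satisfying assignment of $\Phi_X$ exactly when the constraint holds.

If $T$ is the largest number of clauses in any $\Phi_X$, then $(n+1)T\le B^\gamma$ for large $n$, where $\gamma$ is an absolute constant independent of $c$. Fix $c\ge2\gamma/\varepsilon$. The formula $\Phi=\bigwedge_X\Phi_X$ is constructed in polynomial time, and its number of clauses satisfies

$$B^c\le N\le B^{c(1+\varepsilon/2)}.$$

*Case (Y).* Suppose that $\psi(u^*,v)=0$ for all $v$, and let $u^*_i$ be the prefix of $u^*$ of length $i$. Let $\mathcal R$ be the set of cells reached from the root by walks whose $i$th step uses a digit of $\Gamma(u^*_i)$. An address is determined by the last $c$ steps, so $\mathcal R$ has at most $n^{\gamma_0c}\le B^{\varepsilon c/2}$ cells in each layer.

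If all constraints of $\mathcal R$ held, induction would give, for every $i$, a cell of $\mathcal R$ in layer $i$ with a record for $u_i^*$. For $i=n$ this contradicts requirement 3. The formulas of these cells are therefore jointly unsatisfiable, and they have at most $B^{\gamma+\varepsilon c/2}\le N^\varepsilon$ clauses.

*Case (N).* Suppose that every $u$ has a string $v(u)$ with $\psi(u,v(u))=1$. For large $n$,

$$N^{1-\varepsilon}\le B^{c(1-\varepsilon/2)}\le\tfrac12(B/4)^c.$$

So it suffices to satisfy the constraints of an arbitrary set $\mathcal R$ of at most $\frac12(B/4)^c$ cells.

We place strings in cells layer by layer, starting with the empty string in the root. Suppose that layer $i$ is done. For each word $\beta$ of $c-1$ digits, collect both extensions $u0,u1$ of every string $u$ placed in a cell of $\mathcal R$ of the form $(i,a'\beta)$. Assign digits to the collected strings by $(\ast)$, and place a string with digit $a$ in the cell $(i+1,\beta a)$. No string is placed twice.

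Let $L(Y)$ be the number of strings placed in a cell $Y$. Outside layer 0 we have

$$L(Y)\le B^2+\frac4B\sum_{X}L(X),$$

where $X$ ranges over the predecessors of $Y$ that lie in $\mathcal R$. We claim that $L(Y)\le\Lambda$ for all cells, and argue by induction on the layer $i$ of $Y$. The claim is clear for $i=0$. Otherwise, apply the inequality $j=\min(i,c)$ times. By the facts about predecessors and walks noted above,

$$L(Y)\le B^2(1+4+\dots+4^{j-1})+\Big(\frac4B\Big)^j\sum_{X\in\mathcal R\text{ in layer }i-j}L(X).$$

The first term is at most $\Lambda/3$. If $i<c$, the second is at most 1, since layer 0 holds a single string. If $i\ge c$, it is at most $(4/B)^c|\mathcal R|\Lambda\le\Lambda/2$. This proves the claim.

Give every cell one record for each string placed in it. In a cell of $\mathcal R$, complete the record for $u$ with the digits assigned to $u0$ and $u1$, or with $v(u)$ in layer $n$. Complete all other records arbitrarily. Every constraint of $\mathcal R$ now holds. $\square$

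We turn to the graphs. Fix $\kappa\ge3$ for now, and let $\Phi$ be a 3-CNF formula with $N$ clauses and at most $3N$ variables. For each integer $K\ge1$ we define a two-terminal DAG $G_K$. In case (Y), a few queries will bring its error down to $\kappa$. In case (N), its error will stay at $K$ until many more edges are queried. Put

$$r(K)=\lceil K/\kappa\rceil-1.$$

For $K\le\kappa$, the graph $G_K$ is a single edge with interval $[0,K]$.

For $K>\kappa$, a *buffer* is a station consisting of $N^{r(K)-r(K-1)}$ copies of $G_{K-1}$, that is, of either one copy or $N$ copies. A *switch* is now an edge with interval $[0,K]$. Form a chain from the following stations, in order.

1. The *first buffer*.
2. For each variable, a station of two switches, one for each truth value.
3. The *middle buffer*.
4. For each clause, a station with one copy of $G_{K-\kappa}$ for each literal.
5. The *last buffer*.

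To complete $G_K$, add the following edges, which we call *shortcuts*.

- An *entry edge* of length 1 from $s$ to the source of every branch of the variable stations, the middle buffer and the last buffer.
- An *exit edge* of length 1 to $t$ from the sink of every branch of the first buffer, the middle buffer and the clause stations.
- A *conflict edge* of length $\kappa-2$ from the head of each switch to the source of every literal branch that it falsifies.
- The *cap*, an edge $(s,t)$ of length $K$.

These terms always refer to the top level of the recursion. For a branch $X$, we write $d_X(x)$ for the distance between its terminals under $x$. A path can enter a branch only at its source and leave it only at its sink.

Every path other than the cap has at least one of the following types.

- **(A)** It uses no shortcut, and so passes through every station.
- **(B)** It passes through the first or last buffer and uses a shortcut.
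- **(C)** It uses an entry edge and an exit edge, and passes through the middle buffer.
- **(D)** It uses an entry edge, a conflict edge and an exit edge.

Indeed, such a path that avoids the first and last buffers must begin with an entry edge and end with an exit edge. It can then avoid the middle buffer only by a conflict edge.

In the estimates below, $K$ and $\kappa$ are constants. For $K>\kappa$, the number $m_K$ of edges satisfies

$$m_K\le3N^{r(K)-r(K-1)}m_{K-1}+3Nm_{K-\kappa}+O(N).$$

Since $r(K-\kappa)=r(K)-1$, induction gives $m_K=O(N^{r(K)})$. Induction along a path of type (A) also gives $d(l)=0$.

**Proposition 6** *In case (Y), some set $Q_K$ of $O(N^{r(K)-1+\varepsilon})$ edges guarantees error $\kappa$ in $G_K$.*

**Proof:** Fix an unsatisfiable set of at most $N^\varepsilon$ clauses, and call it the *core*. For $K\le\kappa$ take $Q_K=\emptyset$. For $K>\kappa$, query

- the set $Q_{K-1}$ in every buffer branch;
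- all edges in the literal branches of core clauses, and $Q_{K-\kappa}$ in every other literal branch;
- the switches of the variables occurring in the core if $K\le2\kappa$, and all switches if $K>2\kappa$.

The last item contributes at most $6N^\varepsilon$ edges if $r(K)=1$, and at most $6N$ if $r(K)\ge2$. The first two items contribute at most

$$3N^{r(K)-r(K-1)}|Q_{K-1}|+3N^\varepsilon m_{K-\kappa}+3N|Q_{K-\kappa}|.$$

The size bound follows by induction.

Let $x,y$ agree on $Q_K$. By induction, every buffer branch and every literal branch $X$ has $d_X(y)\le d_X(x)+\kappa$. For a literal branch of a core clause, $d_X(y)=d_X(x)$. Let $p$ be shortest under $x$. We show that $d(y)\le x(p)+\kappa$, which is clear if $p$ is the cap.

*Type (A).* The switches on $p$ define an assignment, and it falsifies some core clause. Let $X$ be the branch of that clause used by $p$. Some switch $g$ on $p$ has a conflict edge to $X$. Both $g$ and $X$ are fully queried. Taking the entry edge to $g$, then $g$, the conflict edge, a shortest path through $X$ and the exit edge, we get

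$$d(y)\le1+x_g+(\kappa-2)+d_X(x)+1\le x(p)+\kappa.$$

*Type (B).* Let $X$ be a branch of the first or last buffer used by $p$. Every shortcut has length at least 1, so $x(p)\ge1+d_X(x)$. The branch $X$ is joined to one of $s,t$ by an edge of length 0 and to the other by an edge of length 1. Hence $d(y)\le1+d_X(y)\le x(p)+\kappa$.

*Type (C).* Let $X$ be the branch of the middle buffer used by $p$. Then $x(p)\ge2+d_X(x)$. Since $X$ has both an entry edge and an exit edge, $d(y)\le2+d_X(y)\le x(p)+\kappa$.

*Type (D).* Let the conflict edge on $p$ lead from the switch $g$ to the branch $X$. Then $x(p)\ge\kappa+x_g+d_X(x)$. If $K\le2\kappa$, the cap gives $d(y)\le2\kappa\le x(p)+\kappa$. Otherwise $g$ is queried, and $d(y)\le\kappa+x_g+d_X(y)\le x(p)+\kappa$. $\square$

**Proposition 7** *In case (N), put $R=N^{1-\varepsilon}$. For every set $Q$ of fewer than $R^{r(K)}$ edges of $G_K$, there are realizations $x,y$ that agree on $Q$ and have $d(x)=0$ and $d(y)\ge K$.*

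**Proof:** Call such $x,y$ a *witness pair* for $Q$. The statement for $Q=\emptyset$ implies that $d(h)\ge K$ in $G_K$.

We use induction on $K$. If $K\le\kappa$, then $Q$ is empty and we take $x=l$, $y=h$. Let $K>\kappa$ and $r=r(K)$.

Each buffer has a branch containing fewer than $R^{r(K-1)}$ edges of $Q$. This is immediate if $r(K-1)=r$. Otherwise the buffer has $N\ge R$ branches, and it follows by averaging. Choose such a branch in each buffer.

Call a clause *damaged* if one of its branches contains at least $R^{r-1}$ edges of $Q$. Fewer than $R$ clauses are damaged, so some assignment satisfies them all. Choose the switches of this assignment, the branch of a true literal in every damaged clause, and any branch in every other clause. We have now chosen one branch in each station.

Define $x$ and $y$ on the branches as follows.

- On the chosen branches of buffers and of undamaged clauses, use the witness pairs given by induction.
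- On the chosen switches and the chosen branches of damaged clauses, put $x=y=l$.
- On all unchosen branches, put $x=y=h$.

These realizations agree on $Q$, and the chosen branches give $d(x)=0$.

Under $y$, every buffer branch has distance at least $K-1$. So paths of type (A) have length at least $3(K-1)\ge K$, and paths of types (B) and (C) have length at least $K$. The cap has length $K$.

Finally, consider a path of type (D) whose conflict edge leads from $g$ to $X$. If $g$ is unchosen, then $y_g=K$. If $g$ is chosen, the literal of $X$ is false, so $X$ is either unchosen or belongs to an undamaged clause. In both cases $d_X(y)\ge K-\kappa$, and the three shortcuts add $\kappa$. Hence $d(y)\ge K$. $\square$

For $\kappa=2$ the conflict edges have length 0, and the argument for type (B) no longer applies. We therefore change the clause stations. Every literal branch becomes a switch, keeping its conflict and exit edges. Each clause station also receives a *spare branch*, which is a copy of $G_{K-2}$ with both an entry edge and an exit edge. The copies of $G_1$ and $G_2$ at the bottom of the recursion cost 1, and all other edges cost 0. The bound $m_K=O(N^{r(K)})$ is unchanged.

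**Proposition 8** *For $\kappa=2$ and the modified graphs, Propositions 6 and 7 hold with the cost of a query set in place of its size.*

**Proof:** Extend type (C) to allow a spare branch in place of the middle buffer. Then every path other than the cap that uses no conflict edge has type (A), (B) or (C), and all its shortcuts have length 1.

In case (Y), query all switches and all edges in the spare branches of core clauses. Proceed recursively in the buffer branches and the other spare branches. The cost obeys the same recurrence as before, without the term for the switches.

Let $x,y$ agree on the queried edges, and let $p$ be shortest under $x$. If $p$ contains two switches $g,g'$ joined by a conflict edge, then

$$d(y)\le1+x_g+x_{g'}+1\le x(p)+2.$$

Otherwise $p$ uses no conflict edge. The cap and types (B) and (C) are handled as before. If $p$ has type (A), its assignment falsifies a core clause. Since $p$ contains no falsified literal switch, it uses the spare branch $X$ of that clause. This branch is fully queried, so $d(y)\le2+d_X(x)\le x(p)+2$.

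In case (N), choose buffer branches as before. Call a clause damaged if the queries in its spare branch cost at least $R^{r-1}$, and take an assignment satisfying the damaged clauses. Choose its variable switches, a true literal switch in each damaged clause, and the spare branch in every other clause. Put $x=y=l$ on chosen switches, use inductive witness pairs on the other chosen branches, and put $x=y=h$ on unchosen branches. Then $x,y$ agree on $Q$ and $d(x)=0$.

Every conflict edge meets an unchosen switch, so any path using it has $y$-length at least $K$. Under $y$, all buffer branches have distance at least $K-1$, and all spare branches have distance at least $K-2$. So paths of types (A), (B) and (C) also have length at least $K$, as does the cap. $\square$

**Theorem 3** *Fix integers $\kappa\ge2$ and $k\ge1$, and a real $0<\delta<1/k$. Given an instance with $m$ edges and a positive integer $W$, it is $\Sigma_2$-hard to distinguish*

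$$\mathrm{OPT}_\kappa\le W\qquad\text{from}\qquad\mathrm{OPT}_{(k+1)\kappa-1}>W\,m^{1/k-\delta}.$$

*This holds even if every interval is $[0,0]$, $[0,1]$ or $[1,1]$, with unit costs when $\kappa\ge3$ and with costs in $\{0,1\}$ when $\kappa=2$.*

**Proof:** Choose a rational $0<\varepsilon<1/2$ with $(k+1)\varepsilon<k\delta$. Take $\Phi$ from Proposition 5 and build $G_K$ for $K=(k+1)\kappa$. Then $r(K)=k$, so the graph has $O(N^k)$ edges and is built in polynomial time. By Propositions 6–8,

$$\mathrm{OPT}_\kappa=O(N^{k-1+\varepsilon})\ \text{ in case (Y)},\qquad \mathrm{OPT}_{K-1}\ge N^{k(1-\varepsilon)}\ \text{ in case (N)}.$$

For $a\ge2$, replace each edge with interval $[0,a]$ or $[a,a]$ by a path of $a$ edges with intervals $[0,1]$ or $[1,1]$, respectively. Each piece inherits the cost of its edge. This multiplies the size and the upper bound by at most $K$. The lower bound is preserved: given a set of queried pieces, take a witness pair for the original edges that contain them, and divide each length evenly among its pieces.

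Let $W=\lceil CN^{k-1+\varepsilon}\rceil$, with the constant $C$ large enough that $\mathrm{OPT}_\kappa\le W$ in case (Y). Then

$$W\,m^{1/k-\delta}=O(N^{k+\varepsilon-k\delta}),$$

which is less than $N^{k(1-\varepsilon)}$ for large $N$ by the choice of $\varepsilon$. $\square$

**Corollary 1** *For every fixed integer $\kappa\ge2$, and also when $\kappa$ is part of the input, the decision version is $\Sigma_2$-complete, even with unit costs.*

**Proof:** Membership follows from Proposition 1, as in [6]. Since $\mathrm{OPT}_\kappa\ge\mathrm{OPT}_{2\kappa-1}$, Theorem 3 with $k=1$ gives hardness. For $\kappa=2$, apply Proposition 2 to obtain unit costs. $\square$

**Corollary 2** *Fix integers $2\le\kappa\le\lambda$, and let $k=\lfloor\lambda/\kappa\rfloor$. A polynomial-time algorithm with an NP oracle can guarantee error $\lambda$ at cost at most $m^{1/k}\,\mathrm{OPT}_\kappa$. Unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$, no such algorithm achieves cost at most $m^{1/k-\delta}\,\mathrm{OPT}_\kappa$ for any fixed $\delta>0$.*

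**Proof:** We have $k\kappa\le\lambda\le(k+1)\kappa-1$. The first claim follows from Theorem 2. An algorithm as in the second claim would separate the two cases of Theorem 3, by comparing the cost of its output with $Wm^{1/k-\delta}$. This would give $\Sigma_2=\mathrm P^{\mathrm{NP}}$. $\square$

We leave open whether the full gap of Theorem 3 holds with unit costs when $\kappa=2$. Our results also do not address adaptive queries, for which see [8,5].
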